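# How Much Finite Memory Survives Analog Noise?

Claude

*Autonomous unpublished manuscript*

We determine, for an arbitrary noise process, how much memory a discrete-time analog system can retain. The answer depends on a single number $\kappa$, the size of the largest code that passes through the noise with total error below 1. If $\kappa$ is infinite, every language can be recognized. If $\kappa$ is finite, every language over a fixed finite alphabet that is recognized with reliability $\rho$ has a deterministic automaton with $(2\kappa/\rho)^{O(\kappa)}$ states, and regularity persists even if the reliability decays like a small power of the input length. For every noise process, systems with random bits can require $2^{\Omega(\kappa)}$ states. We also extend Rabin's bound to all noise processes of finite Shannon capacity, and we find the exact order of the memory under gaussian noise.

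## 1 Introduction

A noise-free recurrent neural net can simulate a Turing machine (Siegelmann & Sontag, 1991). Maass and Orponen (1998), following work of Casey (1996), showed that noise destroys this ability. If the state-space is a bounded subset of $\mathbf R^d$ and the noise has a piecewise equicontinuous density, then any language recognized with success probability $\frac12+\rho$, for a constant $\rho>0$, is regular. In this article we ask exactly which noise processes have this effect, how large the resulting automata are, and whether $\rho$ has to be constant.

The closest earlier work is that of Ben-Hur, Roitershtein, and Siegelmann (2004). For finite alphabets they replaced equicontinuity by quasi-compactness of the transition operators, which holds under Doeblin's condition. Their argument needs constant reliability and gives no bound on the number of states. The argument of Maass and Orponen does give a bound, but for a Lipschitz density it is exponential in $\rho^{-d}$. By comparison, Rabin (1963) showed that a probabilistic automaton with $n$ states can be replaced by a deterministic one with $(1+1/\rho)^{n-1}$ states, a polynomial in $1/\rho$. His proof depends on the state distributions lying in a space of dimension $n-1$, whereas those of an analog system usually span a space of infinite dimension.

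In section 3 we prove that a bound of Rabin's type holds nevertheless, with no assumption of continuity, boundedness, finite dimension, or existence of a density. It is enough that $n+1$ messages cannot be sent through the noise with arbitrarily small error. As a consequence, the reliability may tend to zero at a polynomial rate. Another consequence is that noise of Shannon capacity $C$ permits at most $(1+1/\rho)^{(1+o(1))2^C}$ states. The case $n=1$ recovers, for our model, the theorem of Maass and Sontag (1999) that gaussian-like noise permits only definite languages.

The main new tool is an inequality showing that every passage through the noise shrinks certain determinants, at a rate given by the best coding error. It is related in spirit to the higher-order Cheeger inequalities of Lee, Oveis Gharan, and Trevisan (2014). A connection between long cascades of finite channels and zero-error codes was established by Niesen, Fragouli, and Tuninetti (2007). Our estimate does not involve the size of the channel.

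In section 4 we show that our hypothesis cannot be weakened, since every other noise process permits all languages. We also give the exact criterion for infinite input domains. In section 5 we show that the state bound is optimal up to a logarithmic factor in the exponent, for each individual noise process. For gaussian noise we remove that factor.

## 2 Preliminaries: Noisy Systems and Codes

A *computational system* is a tuple $M=\langle\Omega,p^0,F,\Sigma,s\rangle$. The state-space $\Omega$ is any measurable space with a countably generated $\sigma$-algebra, $p^0$ is the initial state, and $F$ is the measurable set of accepting states. The input domain $\Sigma=\Sigma_0\cup\{\sqcup\}$ contains a null symbol $\sqcup\notin\Sigma_0$. For each $a\in\Sigma$, the transition $s(\cdot,a)$ is a stochastic kernel on $\Omega$. If all transitions are measurable maps, as in Maass and Orponen (1998), we call $M$ *deterministic*.

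A *noise process* is any stochastic kernel $Z$ on $\Omega$. In each step, $s$ produces an intended state $p$, and the actual state is then drawn from $Z(p,\cdot)$. Let $f(x)$ be the probability that the state lies in $F$ after the input $x\in\Sigma^*$. The system *recognizes* $L\subseteq\Sigma_0^*$ *with reliability* $\rho\in(0,\frac12]$ if, for all $x\in\Sigma_0^*$,

$$
\begin{aligned}
x\in L&\ \Rightarrow\ f(xu)\ge\tfrac12+\rho\ \text{ for some }u\in\{\sqcup\}^*,\\
x\notin L&\ \Rightarrow\ f(xu)\le\tfrac12-\rho\ \text{ for all }u\in\{\sqcup\}^*.
\end{aligned}
$$

Words $x,y\in\Sigma_0^*$ are *equivalent* if $xv\in L\Leftrightarrow yv\in L$ for all $v\in\Sigma_0^*$. The language is *regular* if there are finitely many equivalence classes. Their number is the number of states of its minimal deterministic automaton. We call $x$ and $y$ *$\rho$-separated* if $|f(xv)-f(yv)|\ge2\rho$ for some $v\in\Sigma^*$. If $M$ recognizes $L$ with reliability $\rho$, then inequivalent words are $\rho$-separated.

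An *$m$-code* for $Z$ consists of states $p_1,\dots,p_m$, not necessarily distinct, and disjoint measurable sets $B_1,\dots,B_m$, possibly empty. The *error* of message $i$ is $1-Z(p_i,B_i)$. We put

$$
\eta_m=\inf_{m\text{-codes}}\ \sum_{i=1}^m\bigl(1-Z(p_i,B_i)\bigr),\qquad
\kappa=\kappa(Z)=\sup\{m:\eta_m<1\}.
$$

Clearly $\eta_0=\eta_1=0$. Adding messages with empty decoding sets shows that

$$
\eta_m\le\eta_k+(m-k)\qquad\text{for }k\le m. \tag{2.1}
$$

Deleting the worst message of a code shows that $\eta_m/m$ is nondecreasing. Hence $\kappa=\infty$ if and only if $\eta_m=0$ for all $m$. If $\kappa$ is finite, then $\eta_{\kappa+1}\ge1$.

The proof of Maass and Orponen works with densities bounded by a constant $B$ with respect to a finite measure $\mu$. In that case $\eta_m\ge m-B\mu(\Omega)$, so that $\kappa<B\mu(\Omega)+1$, whatever the modulus of continuity may be.

## 3 An Upper Bound for the Number of States under Arbitrary Noise

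**Theorem 1.** *Let $Z$ be a noise process with $\eta_{n+1}>0$, and let $L\subseteq\Sigma_0^*$ be recognized with reliability $\rho$ by a system affected by $Z$. Put*

$$
t=\left\lceil\frac{17(n+1)}{\eta_{n+1}}\,\ln\frac{4(n+1)}{\rho^2}\right\rceil .
$$

*(a) For every input domain and every $w\in\Sigma_0^t$, the words ending in $w$ lie in at most $(1+1/\rho)^{n-1}$ equivalence classes.*

*(b) If $|\Sigma_0|\le b$, where $b\ge2$, then $L$ is recognized by a deterministic automaton with at most*

$$
2\,b^{\,t}\,(1+1/\rho)^{n-1} \tag{3.1}
$$

*states. In particular, $(2\kappa/\rho)^{O(\kappa\log b)}$ states suffice, with an absolute implied constant.*

**Proof.** We prove both bounds for arbitrary sets of pairwise $\rho$-separated words, without assuming that a language is recognized.

We first study a single passage through the noise. Let $P$ be a random state with any distribution $\xi$, and let $Q$ be drawn from $Z(P,\cdot)$. For a bounded measurable vector-valued function $\psi$ on $\Omega$, write $g(p)=\int\psi(q)\,Z(p,dq)$. The Euclidean norm is denoted by $|\cdot|$.

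**Claim 1.** *If $\psi$ takes values in $\mathbf R^k$ and $\mathbb E\,g(P)g(P)^T=I$, then $\eta_k\le16\,\mathbb E\,|\psi(Q)-g(P)|^2$.*

We may assume that $k\ge2$. We draw a code from a determinantal point process (see Hough, Krishnapur, Peres, & Virág, 2006), which makes nearby codewords unlikely.

Let $G_r(p_1,\dots,p_r)$ be the Gram determinant of $g(p_1),\dots,g(p_r)$, with $G_0=1$. It equals $G_{r-1}$ times the squared distance of $g(p_r)$ from the span of the preceding vectors. The hypothesis therefore gives

$$
\int G_r\,\xi(dp_r)=(k-r+1)\,G_{r-1}\qquad(1\le r\le k).
$$

Thus $G_k/k!$ is a symmetric probability density with respect to $\xi^k$. Its one-point and two-point marginals are $G_1/k$ and $G_2/(k(k-1))$.

Draw $p_1,\dots,p_k$ from this density. Let $B_i$ consist of those $q$ for which $\psi(q)$ is strictly closer to $g(p_i)$ than to every other $g(p_j)$. Write $R=R(p,q)=|\psi(q)-g(p)|$. If $q\notin B_i$, then $|g(p_j)-g(p_i)|\le2R(p_i,q)$ for some $j\ne i$.

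When $4R(p_i,q)\ge|g(p_i)|$, we bound the indicator of $q\notin B_i$ by 1. Otherwise we bound it by the number of such $j$. By the formulas for the marginals, the expected total error of the code is at most $\iint W(p,q)\,Z(p,dq)\,\xi(dp)$, where

$$
W(p,q)=
\begin{cases}
|g(p)|^2,&\text{if }4R\ge|g(p)|,\\[1mm]
\displaystyle\int_{D}G_2(p,p')\,\xi(dp'),&\text{if }4R<|g(p)|,
\end{cases}
$$

and $D=\{p':|g(p')-g(p)|\le2R\}$.

It suffices to show that $W\le16R^2$. This is clear in the first case. In the second case, every $p'\in D$ satisfies

$$
G_2(p,p')\le4R^2|g(p)|^2
\qquad\text{and}\qquad
\langle g(p),g(p')\rangle\ge\tfrac12|g(p)|^2 .
$$

Since $\int\langle g(p),g(p')\rangle^2\,\xi(dp')=|g(p)|^2$, Markov's inequality gives $\xi(D)\le4/|g(p)|^2$. Hence $W\le16R^2$, and claim 1 follows.

**Claim 2.** *If $\psi$ takes values in $\mathbf R^m$, then*

$$
\det\mathbb E\,\psi(Q)\psi(Q)^T\ \ge\ e^{\eta_m/17}\,\det\mathbb E\,g(P)g(P)^T .
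$$

We may assume that the matrix on the right is nonsingular. The difference of the two matrices is the second-moment matrix of $\psi(Q)-g(P)$. An invertible linear change of $\psi$ multiplies both determinants by the same factor. We may therefore assume that $\mathbb E\,g(P)g(P)^T=I$ and that the difference is diagonal, with entries $\beta_1,\dots,\beta_m\ge0$.

Apply claim 1 to the coordinates with $\beta_i\le1/16$, and account for the remaining coordinates by inequality 2.1. This gives

$$
\eta_m\le\sum_{i=1}^m\min(1,16\beta_i)\le17\sum_{i=1}^m\ln(1+\beta_i),
$$

where the last step uses $\ln(1+\beta)\ge\beta/(1+\beta)$. This proves claim 2.

We now follow the system while it reads a fixed word $w\in\Sigma_0^t$. Put $m=n+1$ and $\gamma=\rho/2$. Define a matrix with rows $x\in\Sigma_0^*$ and columns $v\in\Sigma^*$ by

$$
A(x,v)=2f(xwv)-1,
$$

and add one further column $*$ with $A(x,*)=1$.

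**Claim 3.** *Every $m\times m$ submatrix $A_0$ of $A$ satisfies $|\det A_0|\le\gamma^m$.*

Let $A_0$ have rows $x_1,\dots,x_m$ and columns $v_1,\dots,v_m$. Choose $i$ uniformly from $\{1,\dots,m\}$, and run the system on $x_iw$. Let $Q_0$ be the state after $x_i$. Let $P_j$ and $Q_j$ be the intended and the actual state after the $j$th letter of $w$.

Define $\psi_t:\Omega\to[-1,1]^m$ as follows. Its $l$th coordinate at $q$ is $2\Pr[v_l\text{ leads from }q\text{ into }F]-1$, or 1 if $v_l=*$. Going backward, let $g_j(p)=\int\psi_j(q)\,Z(p,dq)$, and let $\psi_{j-1}(q)$ be the mean of $g_j$ under $s(q,w_j)$. Then

$$
A_0(x_i,\cdot),\ \psi_0(Q_0),\ g_1(P_1),\ \psi_1(Q_1),\ \dots,\ g_t(P_t),\ \psi_t(Q_t)
$$

is a martingale. Its second-moment matrices increase in the positive semidefinite order, so their determinants never decrease. By claim 2, the determinant grows by a factor of at least $e^{\eta_m/17}$ from $g_j(P_j)$ to $\psi_j(Q_j)$.

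The first determinant is $(\det A_0)^2/m^m$. The last is at most 1, by Hadamard's inequality. By the choice of $t$,

$$
|\det A_0|\le m^{m/2}e^{-t\eta_m/34}\le\gamma^m,
$$

which is claim 3.

We next approximate $A$ by a matrix of low rank, using the maximal-volume idea of Goreinov and Tyrtyshnikov (2001). Let $V_k$ be the supremum of the absolute determinants of the $k\times k$ submatrices that contain the column $*$. Then $V_1=1$ and $V_{n+1}<\gamma^n$. Let $k\in\{1,\dots,n\}$ be least with $V_{k+1}<\gamma^k$. Since $V_k\ge\gamma^{k-1}$, there is a $k\times k$ submatrix $A(X,J)$ with $*\in J$ and $\gamma\,|\det A(X,J)|>V_{k+1}$. Put

$$
\tilde A(x,\cdot)=A(x,J)\,A(X,J)^{-1}A(X,\cdot).
$$

The matrices $\tilde A$ and $A$ agree in the rows $X$ and in the columns $J$. For all other entries, the Schur complement formula gives

$$
|A(x,v)-\tilde A(x,v)|=\frac{|\det A(X\cup\{x\},J\cup\{v\})|}{|\det A(X,J)|}\le\gamma .
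$$

All rows of $\tilde A$ lie in the affine space $U$ of those linear combinations $h$ of the rows $A(X,\cdot)$ that satisfy $h(*)=1$. This space has dimension $k-1$. We give it the supremum distance.

It remains to apply a packing argument like Rabin's. Consider pairwise $\rho$-separated words $xw$. The corresponding rows of $A$ have mutual distances at least $4\rho$, so those of $\tilde A$ have mutual distances at least $3\rho$. If $k=1$, there is therefore at most one such word.

If $k>1$, the open balls in $U$ of radius $3\rho/2$ around these rows are disjoint. They lie in the convex body $K=\{h\in U:\|h\|_\infty\le1+2\rho\}$. By the Brunn–Minkowski inequality, the volume of $K$ is at most that of $\frac12(K-K)$. The latter set lies in the ball of radius $1+2\rho$ of the linear space parallel to $U$. The number of words is therefore at most

$$
\left(\frac{1+2\rho}{3\rho/2}\right)^{k-1}\le(1+1/\rho)^{n-1}.
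$$

This proves part (a). For part (b), there are at most $b^t$ choices of $w$, and fewer than $b^t$ words are shorter than $t$. The last assertion follows by taking $n=\kappa$, for which $\eta_{n+1}\ge1$. ∎

Because bound 3.1 is polynomial in $1/\rho$, the reliability need not be constant.

**Corollary 1.** *Let $\kappa<\infty$ and $|\Sigma_0|\le b$, where $b\ge2$. Suppose that the conditions for recognizing $L$ hold for each input $x$ with $c\,(|x|+1)^{-\alpha}$ in place of $\rho$, where $c>0$ and $0\le\alpha<1/(70\kappa\ln b)$. Then $L$ is regular.*

**Proof.** Call $x$ and $y$ *$\ell$-dissimilar* if there is a word $v$ with $|xv|,|yv|\le\ell$ such that exactly one of $xv,yv$ lies in $L$. If $L$ is not regular, then for infinitely many $\ell$ there are at least $\ell/2$ pairwise $\ell$-dissimilar words (Karp, 1967; Kaņeps & Freivalds, 1990; see Shallit & Breitbart, 1996).

Such words are pairwise $\rho$-separated for $\rho=c(\ell+1)^{-\alpha}$. By the proof of theorem 1 with $n=\kappa$, their number is $O(\rho^{-\beta})$, where

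$$
\beta=\kappa-1+34(\kappa+1)\ln b\le70\kappa\ln b .
$$

Since $\alpha\beta<1$, their number is $o(\ell)$. Hence $L$ is regular. ∎

The *Shannon capacity* $C$ of $Z$ is the supremum of the mutual information, in bits, between a finitely supported random state $P$ and a state drawn from $Z(P,\cdot)$. A state-space with $n$ elements has $2^C\le n$. The next result shows that, asymptotically, $2^C$ can take the place of $n$ in Rabin's bound on every state-space.

**Corollary 2.** *If $Z$ has finite capacity $C$ and $|\Sigma_0|\le b$, where $b\ge2$, then every language recognized with reliability $\rho$ has a deterministic automaton with at most*

$$
(1+1/\rho)^{\,2^C+O\left((C+1)^2\,2^{C/2}\log b\right)}
$$

*states. The implied constant is absolute.*

**Proof.** Put $K=2^C$, $m=\lceil K+\sqrt K\rceil\le3K$, and $\varepsilon=\eta_m/m$. Apply Fano's inequality (Cover & Thomas, 2006) to a uniformly distributed message, and pass to the infimum over codes. With $h$ the binary entropy in nats, this gives

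$$
\frac1{2\sqrt K}\le\ln\frac mK\le h(\varepsilon)+\varepsilon\ln m\le\varepsilon\ln\frac{em}{\varepsilon}.
$$

It follows that $\varepsilon>0$ and $1/\varepsilon=O(\sqrt K\ln(2K))$. In theorem 1 with $n=m-1$, we then have $n-1<K+\sqrt K$ and $t=O\bigl(\sqrt K\ln^2(2K)\ln(1+1/\rho)\bigr)$. ∎

**Remark.** The number $1-\eta_2$ is Dobrushin's ergodicity coefficient of $Z$. If $\eta_2>0$, theorem 1(a) with $n=1$ says that membership in $L$ depends only on the last $t$ letters. Thus the reductions to definite languages (Maass & Sontag, 1999; Ben-Hur et al., 2004) and to regular languages arise here from the same estimate.

## 4 Noise Processes That Permit Nonregular Languages

Together with theorem 1, the next result shows that over finite alphabets a noise process permits either only regular languages or all languages.

**Theorem 2.** *Let $\kappa(Z)=\infty$, let $\Sigma_0$ be finite, and let $0<\rho<\frac12$. Then every $L\subseteq\Sigma_0^*$ is recognized with reliability $\rho$ by some deterministic system affected by $Z$.*

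**Proof.** Put $\delta=\frac12-\rho$ and $\delta_k=\delta2^{-k-1}$. For $k=1,2,\dots$ we choose a state $p_k$ and a measurable set $A_k$ with

$$
Z(p_k,A_k)\ge1-\delta_k,\qquad\sum_{i<k}Z(p_i,A_k)\le\delta_k. \tag{4.1}
$$

To do so, take an $m$-code with $m\ge k/\delta_k$ and total error at most $\delta_k$. All its messages satisfy the first inequality. Since the decoding sets are disjoint, at least one satisfies the second.

The sets $B_k=A_k\setminus\bigcup_{j>k}A_j$ are disjoint, and

$$
\sum_k\bigl(1-Z(p_k,B_k)\bigr)\le\sum_k\sum_{j\ge k}\delta_j=\delta .
$$

Index this infinite code by the words in $\Sigma_0^*$ and one extra symbol $\bot$. Choose $p^0$ in the decoding set of the empty word, and put $F=\bigcup_{x\in L}B_x$. Let $s(q,a)=p_{xa}$ if $q\in B_x$ and $a\in\Sigma_0$, and let $s(q,a)=p_\bot$ in all other cases.

The prefixes of an input $x$ are distinct, so after $x$ the state lies in $B_x$ with probability at least $1-\delta$. After any null symbol it lies in $F$ with probability at most $\delta$. ∎

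**Remark.** Doeblin's condition asks for a probability measure $\mu$ and a $\gamma>0$ such that $\mu(A)\le\gamma$ implies $Z(p,A)\le1-\gamma$ for all $p$. It implies $\eta_m\ge\gamma$ for $m\ge1/\gamma$. If it fails, one can satisfy condition 4.1 for every $\delta>0$ by taking for $\mu$ the average of the earlier $Z(p_i,\cdot)$. Thus it is equivalent to $\kappa<\infty$. Regularity alone, at constant reliability, therefore also follows from Ben-Hur et al. (2004). What is added here is the state bound, the extension to vanishing reliability, and the converse.

Maass and Orponen also allow infinite input domains. There the exact criterion is different. The first half of the following theorem is their argument in abstract form, and the second half shows that this form is final.

**Theorem 3.** *If the family $\{Z(p,\cdot):p\in\Omega\}$ is totally bounded in total variation, then over every input domain only regular languages are recognized with constant reliability. If it is not totally bounded, and $Z(p^+,F)>\frac12>Z(p^-,F)$ for some $p^+,p^-$, and $F$, then some system affected by $Z$ recognizes a nonregular language over a countable domain with constant reliability.*

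If no such $p^+,p^-,F$ exist, no system can accept one nonempty word and reject another.

**Proof.** Use the norm $\|\nu\|=\sup_{|\varphi|\le1}\int\varphi\,d\nu$. Suppose that $\nu_1,\dots,\nu_r$ is a $\gamma$-net for the family. The function $p\mapsto\|Z(p,\cdot)-\nu_i\|$ is measurable, since the $\sigma$-algebra is countably generated. Hence every mixture of the $Z(p,\cdot)$ lies within $\gamma$ of the compact convex hull of the net. If such nets exist for all $\gamma$, the state distributions of a system thus form a totally bounded set. The distributions after two $\rho$-separated words have distance at least $4\rho$, so the first assertion follows.

If the family is not totally bounded, there is a $\gamma\in(0,1)$ such that it does not lie within distance $\gamma$ of any finite-dimensional subspace. Choose successively $\nu_j=Z(p_j,\cdot)$ at distance greater than $\gamma$ from the span $S_j$ of the measures $\nu_1,\dots,\nu_{j-1}$, $Z(p^+,\cdot)$, $Z(p^-,\cdot)$, and the point mass at an arbitrary initial state $p^0$. The Hahn–Banach theorem, applied in $L^1$ of a dominating measure, gives a measurable $\varphi_j:\Omega\to[-1,1]$ that annihilates $S_j$ and satisfies $\int\varphi_j\,d\nu_j>\gamma$.

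Write $a_{ij}=\int\varphi_j\,d\nu_i$. By Ramsey's theorem we may pass to a subsequence in which the $a_{ij}$ with $i>j$ are all at least $\gamma/2$ or all less than $\gamma/2$. Put $c=\gamma/4$ in the first case and $c=3\gamma/4$ in the second. Then $|a_{ij}-c|\ge\gamma/4$ for all $i,j$. Moreover, $a_{jj}>c$, while $a_{ij}=0<c$ for $i<j$.

Choose $\theta>0$ with $Z(p^+,F)\ge\frac12+3\theta$ and $Z(p^-,F)\le\frac12-3\theta$. The letters are the pairs $(i,j)$ of positive integers. On the letter $(i,j)$ in state $q$, the intended state is $p_i$ with probability $\theta$, and $p^+$ or $p^-$ otherwise. By varying the proportion of $p^+$ and $p^-$, we can make the probability of landing in $F$ any number within $2\theta$ of $\frac12$. We make it

$$
\tfrac12+\theta\bigl(\varphi_j(q)-\theta c\bigr).
$$

On $\sqcup$, the intended state is $p^-$.

A word of length one is accepted with probability $\frac12-\theta^2c$. A word ending in $(i,\cdot)(\cdot,j)$ is accepted with probability $\frac12+\theta^2(a_{ij}-c)$. Hence the system recognizes a language with reliability $\theta^2\gamma/4$. For $i<j$, the continuation $(1,j)$ distinguishes the words $(i,1)$ and $(j,1)$, so this language is not regular. ∎

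## 5 A Lower Bound for Every Noise Process

Ambainis (1996) and Freivalds (2008) showed that probabilistic automata can be, respectively, almost exponentially and exponentially smaller than deterministic ones. We need such automata to tolerate a fault probability of order $1/\kappa$ in every step, on inputs of any length. For this we combine a fingerprint of the Toeplitz type (Mansour, Nisan, & Tiwari, 1993) with a reset letter and a random timeout.

Let $N(Z,\rho)$ be the supremum of the numbers of equivalence classes of languages over four letters that systems affected by $Z$ recognize with reliability $\rho$.

**Theorem 4.** *For each $\rho\in(0,\frac12)$ there are positive constants $c_1,c_2,\kappa_0$ such that every noise process with $\kappa_0\le\kappa<\infty$ satisfies*

$$
c_1\,\kappa\ \le\ \log N(Z,\rho)\ \le\ c_2\,\kappa\log\kappa .
$$

**Proof.** The upper bound is theorem 1. For the lower bound, let $\Sigma_0=\{0,1,\#,\diamond\}$, write $u^R$ for the reversal of $u$, and put

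$$
L_T=\{x\,\#\,u\diamond u^R:\ x\in\Sigma_0^*,\ u\in\{0,1\}^T\}.
$$

The $2^T$ words $\#u$ are pairwise inequivalent. We show that $L_T$ can be recognized with $T$ proportional to $\kappa$. Put

$$
\delta=\tfrac12\left(\tfrac12-\rho\right),\qquad H=\lceil3T\delta^{-1}\ln(1/\delta)\rceil,\qquad S=\lceil4H/\delta^2\rceil,
$$

and note that $H\ge2T+2$. Let $G$ be a vector space over the two-element field with $2/\delta\le|G|<4/\delta$.

We first construct the fingerprint. Given a table $r:\mathbf Z\times\{0,1,\diamond\}\to G$ and a word $y=u\diamond v$ with $u,v\in\{0,1\}^*$, define

$$
h_y(i)=r(i+T,\diamond)+r(i+|u|,\diamond)+\sum_{j=1}^{|u|}r(i+j,u_j)+\sum_{j=1}^{|v|}r(i+|u|+1-j,v_j).
$$

Call $y$ *good* if $|u|=T$ and $v=u^R$. In that case the table entries cancel in pairs, and $h_y=0$.

If $y$ is not good, a nonempty set of distinct entries remains after cancellation. An entry of largest position in the reduced sum $h_y(i)$ occurs in none of the reduced sums $h_y(i')$ with $i'<i$. For a uniformly random table, $h_y(1),\dots,h_y(S)$ are therefore independent and uniform. By Hoeffding's inequality, more than $\delta S$ of them vanish with probability at most $e^{-S\delta^2/2}\le e^{-2H}$. There are fewer than $3^H$ words $y$ with $|y|<H$. We can thus fix a table for which at most $\delta S$ of these values vanish, for each such $y$ that is not good.

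Next we describe a probabilistic automaton. It starts in a dead state. Its other states consist of a position $z\in\{-H,\dots,S+H\}$, a sum in $G$, and a phase, forward or backward.

- On $\#$, from any state, it draws $i$ uniformly from $\{1,\dots,S\}$. It enters the forward phase with position $i$ and sum $r(i+T,\diamond)$.
- On any other letter, the dead state stays dead, and a live state first dies with probability $\delta/(3T)$. If it survives, the following rules apply.
- In the forward phase, on a bit $a$, it increments $z$ and then adds $r(z,a)$. On $\diamond$, it adds $r(z,\diamond)$ and changes phase.
- In the backward phase, on a bit $a$, it adds $r(z,a)$ and then decrements $z$.
- A second $\diamond$, a null symbol, or a position out of range leads to the dead state.

The accepting states are those in the backward phase with sum 0. There are $O_\rho(T)$ states.

On an input $x$, this automaton errs with probability at most $\delta$. If $|x|>H$, this holds even when its state before the last $H$ letters is arbitrary. To see this, suppose first that the last $\min(|x|,H)$ letters contain no $\#$. Then $x\notin L_T$, and the automaton ends alive with probability at most $(1-\delta/(3T))^H\le\delta$.

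Otherwise, let $y$ be the part of $x$ after the last $\#$, so that $|y|<H$. If $x\in L_T$, then $y$ is good and $|y|\le3T$, and the automaton accepts with probability at least $1-\delta$. If $x\notin L_T$, it can accept only if $y$ has the form $u\diamond v$ and $h_y(i)=0$. This has probability at most $\delta$.

Finally, take a $\kappa$-code with total error below 1. At least $\kappa/2$ of its messages have error at most $2/\kappa$. Let $T=\lfloor c\kappa\rfloor$, with $c=c(\rho)>0$ so small that the automaton has at most $\kappa/2$ states and $2(H+1)/\kappa\le\delta$. Assign one of these messages to each state of the automaton.

The system decodes its current state, treating all points outside the assigned decoding sets as dead. It makes one move of the automaton and takes the codeword of the result as its intended state. It starts in the decoding set of the dead state, and $F$ is the union of the decoding sets of the accepting states.

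A decoding error occurs in the last $H$ steps with probability at most $\delta$. The total probability of a wrong answer is therefore at most $2\delta=\frac12-\rho$. After a null symbol, the system accepts with probability at most $2/\kappa\le\delta$. Hence it recognizes $L_T$ with reliability $\rho$. ∎

**Remark.** Random transitions cannot be avoided in a statement about all $Z$. The identity kernel on $n$ points has $\kappa=n$, and a deterministic system on these points is an $n$-state automaton. Gaussian noise, on the other hand, supplies its own randomness.

Let $Z_\sigma$ be clipped gaussian noise on $[-1,1]^d$. It adds an independent centered gaussian of standard deviation $\sigma$ to each coordinate and rounds the result back into $[-1,1]$.

**Corollary 3.** *For fixed $d\ge1$ and $\rho\in(0,\frac12)$, as $\sigma\to0$,*

$$
\log N(Z_\sigma,\rho)=\Theta\Bigl(\bigl(\sigma\sqrt{\ln(1/\sigma)}\,\bigr)^{-d}\Bigr).
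$$

*The same holds if only deterministic systems are admitted.*

**Proof.** Put $\lambda=\sigma\sqrt{\ln(1/\sigma)}$, and let $\Phi$ be the standard normal distribution function. In both directions we divide $[-1,1]^d$ into $\ell^d$ cubes of side $2/\ell$.

For the upper bound, take $\ell=\lceil\sqrt d/\lambda\rceil$ and $m=2\ell^d$. Every $m$-code contains at least $\ell^d/2$ disjoint pairs of messages whose codewords lie in a common cube. The two errors of such a pair add up to at least the overlap of the two gaussians, since clipping can only increase the overlap. This overlap is at least $2\Phi(-\sqrt d/(\ell\sigma))$. For small $\sigma$ it follows that

$$
\eta_m\ge\ell^d\,\Phi\bigl(-\sqrt{\ln(1/\sigma)}\,\bigr)\ge\ell^d\sigma^{2/3}.
$$

In theorem 1 with $n=m-1$, we have $n=O(\lambda^{-d})$ and $t=O(\sigma^{-2/3}\ln(1/\sigma))=o(\lambda^{-d})$.

For the lower bound, take $\ell=\lfloor1/(\sqrt{2d}\,\lambda)\rfloor$. Use the centers of the cubes as codewords and their interiors as decoding sets. Each error is at most $2d\,\Phi(-1/(\ell\sigma))\le d\sigma^d$, which is less than $\ell^{-d}$ for small $\sigma$. The construction of theorem 4 therefore applies to this code, with $\ell^d$ in place of $\kappa$.

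To make the system deterministic, let it take its random choices from the offset of the current state from the center of its cube. Let every point outside the assigned cubes lead to the dead codeword, and let $p^0$ be such a point. With probability at least $1-\delta$, all coordinates of the last $H+1$ noise vectors (or of all of them, for shorter inputs) are smaller than $1/\ell$ in absolute value.

Conditionally on this event, the offsets are these noise vectors. They are independent of each other and of the earlier history, and they have a known continuous distribution. Hence the last $H$ moves of the automaton are simulated exactly, except that the first letter of the input always leads to the dead state. The system thus recognizes $\Sigma_0L_T$, which also has at least $2^T$ equivalence classes. ∎

## 6 Conclusions

Over a finite alphabet, the memory available under a noise process is governed by the single number $\kappa$. Only regular languages can be recognized if and only if $\kappa$ is finite. In that case the number of states is polynomial in $1/\rho$, which is why regularity survives a slow polynomial loss of reliability. At fixed reliability, and with random transitions, the logarithm of the largest number of states lies between the orders $\kappa$ and $\kappa\log\kappa$.

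We have closed this last gap for clipped gaussian noise, but not in general. Our lower bounds also use arbitrary measurable transitions. It remains open how closely they can be approached by a prescribed architecture, such as a sigmoidal net with $d$ units.
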